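\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,enumerate,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{{\bf m}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\RCD}{{\rm RCD}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}
\title{Second variation and a central limit theorem for regularized barycenters under a lower Ricci bound}
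\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a central limit theorem for the Wasserstein regularized barycenter of Kim and Pass on every compact $\RCD(K,N)$ space $(X,d,\m)$ with $N<\infty$. For a fixed $\epsilon>0$, the regularized barycenter of $\mu$ is the law of the barycenter of $\mu+\epsilon\delta_z$, where $z$ is drawn from $\m$. We show that, for an arbitrary probability measure $\mu$, replacing $\mu$ by the empirical measure of $k$ samples moves this point by $k^{-1/2}$ times a tangent vector which is asymptotically Gaussian given $z$. The remainder is of smaller order in probability, jointly in $z$ and the sample. The proof rests on a second variation formula for the Hopf--Lax semigroup, valid in measure for Lipschitz data with Laplacian bounded above. This formula produces the inverse Hessian of the Fr\'echet function on spaces which have no smooth structure.
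\end{abstract}

\section{Introduction}

This paper concerns the fluctuations of barycenters on a compact metric measure space $(X,d,\m)$ whose Ricci curvature is bounded below in the synthetic sense. The reference measure $\m$ has total mass one.

The barycenters, or Fr\'echet means, of a measure $\mu\in P(X)$ form the set
\[
b(\mu)=\argmin\Big(y\mapsto\int_Xd^2(x,y)\,d\mu(x)\Big).
\]
Let $\hat\mu_k$ be the empirical measure of $k$ independent samples from $\mu$. One would like the barycenter of $\hat\mu_k$ to have Gaussian fluctuations of size $k^{-1/2}$, as in Euclidean space. This is false already on round spheres: $b(\mu)$ may have many points, and when it has only one the convergence may be slower \cite{EH}. The central limit theorems on manifolds, due to Bhattacharya and Patrangenaru \cite{BP}, Bhattacharya and Lin \cite{BL}, and Hotz, Le and Wood \cite{HLW} among others, therefore place hypotheses on $\mu$. They ask for a unique barycenter, an invertible Hessian there, and some control near its cut locus. Among singular spaces, central limit theorems are known for smoothly stratified spaces with curvature bounded above \cite{MMT}. There are also finite sample bounds under an upper curvature bound \cite{BBS}, or under a lower sectional bound when geodesics can be extended \cite{LPRS}. We know of no central limit theorem in the literature for general spaces with a lower Ricci bound. On such a space it is not even clear what the Hessian in the limiting covariance should be.

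Kim and Pass \cite{KP} dealt with non-uniqueness by regularization. For $\epsilon>0$ they considered the minimizer $\mu_\epsilon$ of
\begin{equation}\label{eq:KP}
\nu\mapsto\int_X\int_Xd^2(x,y)\,d\mu(x)d\nu(y)+\epsilon W_2^2(\m,\nu),
\end{equation}
and showed that it converges as $\epsilon\to0$ to a canonical measure $B(\mu)$ supported on $b(\mu)$. They also observed that $B$ is discontinuous. We keep $\epsilon>0$ fixed. Then $\mu_\epsilon$ is the image of $\m$ under the map $T$ which sends $z$ to the barycenter of $\mu+\epsilon\delta_z$. In other words, the regularization adds one random point to the data.

Our main theorem (Theorem~\ref{thm:clt}) says that this one point removes the need for any hypothesis on $\mu$. Suppose that $X$ is a compact $\RCD(K,N)$ space with $N<\infty$. This class contains closed weighted Riemannian manifolds, compact finite dimensional Alexandrov spaces, and compact limits, collapsed or not, of manifolds of bounded dimension with a common lower Ricci bound. Let $y$ and $y_k$ be the barycenters of $\mu+\epsilon\delta_z$ and $\hat\mu_k+\epsilon\delta_z$. We prove that for every Lipschitz function $\psi$,
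\[
\sqrt k\,\big(\psi(y_k)-\psi(y)\big)=\langle\nabla\psi(y),V_k\rangle+o_P(1),
\]
where $V_k$ is a normalized sum of tangent vectors which, given $z$, are independent, identically distributed and centered. Here and below, $o_P$ and $O_P$ refer to probability with respect to $z\sim\m$ and, when there is one, the independent sample. The same holds for ordinary sample barycenters of $(1-\lambda)\mu+\lambda\delta_z$, for any $0<\lambda<1$ (Corollary~\ref{cor:ordinary}).

The covariance is supplied by a second variation formula (Theorem~\ref{thm:second}). Let $Q_t$ be the Hopf--Lax semigroup. For Lipschitz functions $f$ and $h$, with $\Delta f$ bounded above and $\Delta h$ bounded, we show that
\[
Q_1(f+sh)=Q_1f+s\,h\circ T-\frac{s^2}2\langle R\nabla h,\nabla h\rangle\circ T+o_P(s^2).
\]
Here $T$ is the minimizer in the definition of $Q_1f$, and $R=R(z)$ is a positive definite operator, obtained by averaging along the minimizing geodesic. On a smooth manifold $R$ is an inverse Hessian, which one can reach through Alexandrov's theorem and Jacobi fields. Neither tool is at our disposal. Gigli and Tamanini, who proved the second order differentiation formula on $\RCD$ spaces, pointed out the lack of a calculus of Jacobi fields \cite{GT}. The closest results we know are the Lusin--Lipschitz estimates for flows of Bru\'e and Semola \cite{BS}, and the parallel transport of Caputo, Gigli and Pasqualetto \cite{CGP} in the non-collapsed case.

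The proof begins with a regularization of $Q_t$ by the heat flow, after which the second variation is a variance. Han and Zhu \cite{HZ,HZ2} used this regularization, together with a Cram\'er--Rao inequality, to bound that variance from below and deduce the stability of Kantorovich potentials. We need an upper bound, with a constant which is sharp for short times. We obtain it by applying the Cram\'er--Rao inequality to an observation blurred by Gaussian noise. Over a short time, the second variation is then Euclidean up to a small error in $L^1$, and we compose many short steps. For $X$ Euclidean, stability and uniqueness of randomly perturbed minimizers are familiar, see for instance \cite{SN}; on manifolds, almost sure uniqueness for finite configurations is proved in \cite{AM}.

The next section fixes the setting and states the two theorems. Section~\ref{S:short} contains the short time estimates, and Sections~\ref{S:second} and \ref{S:clt} prove the theorems. Consequences and examples are collected in Section~\ref{S:further}.

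\section{The regularized barycenter on an $\RCD$ space: setting and main results}

From now on $(X,d,\m)$ is a compact $\RCD(K,N)$ space with $N<\infty$ and more than one point, and $\m$ is a probability measure with full support. We put $\kappa=\max(-K,0)$, $d_x=d(x,\cdot)$ and $c_x=d_x^2/2$. Integrals with no measure displayed are taken against $\m$. We write $\Delta f\le M$ if $-\int\langle\nabla f,\nabla\xi\rangle\le M\int\xi$ for all Lipschitz $\xi\ge0$. The vector space of Lipschitz functions with bounded Laplacian is denoted by $\cT$. We use the following known facts.

\begin{enumerate}[(R1)]
\item The space is geodesic, $\m$ is doubling and has no atoms, and a weak $(1,1)$-Poincar\'e inequality holds on balls \cite{Sturm,Rajala}. For each $\eta>0$, almost all of $X$ is covered by countably many Borel sets, each $(1+\eta)$-bi-Lipschitz to a subset of a Euclidean space \cite{MN}.

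\item There is a measurable field of finite dimensional Euclidean spaces $T_yX$, spanned by the gradients of Lipschitz functions. The gradient is linear and local, and $|\nabla g|=\lip g$ almost everywhere, where $\lip g$ is the pointwise Lipschitz constant \cite{Cheeger,AGS}.

\item The heat flow $\sH_t=e^{t\Delta}$ maps $L^1$ into $\cT$ and satisfies $|\nabla\sH_tg|\le e^{\kappa t}\sH_t|\nabla g|$. A Sobolev function with $|\nabla g|\le L$ is $L$-Lipschitz \cite{AGS,Savare}. For $0<\eta<1$ and $t\le1$, the heat kernel $\mathsf p_t(x,y)$ lies between constant multiples of $\m(B(x,\sqrt t))^{-1}\exp\big(-\frac{d^2(x,y)}{(4\mp\eta)t}\big)$ \cite{JLZ}. In particular $-4t\log\mathsf p_t\to d^2$ uniformly as $t\to0$.

\item $\Delta c_x$ is bounded above by a constant depending only on $K$, $N$ and the diameter \cite{Gigli}. For continuous $f$ and $t>0$, the function $f+c_x/t$ has a unique minimizer for almost every $x$ \cite[Theorem 1.3]{GRS}.
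\end{enumerate}

By (R2) and (R3) there is a countable rational subspace $\cT_0\subset\cT$ whose gradients are dense in almost every $T_yX$. So almost all of $X$ splits into countably many \emph{charts}. These are Borel sets $A$, each with a map $\chi=(\chi_1,\dots,\chi_l)\in\cT_0^l$ such that the $\nabla\chi_i$ form a basis at each point of $A$. For Lipschitz $g$ write $\nabla g=\sum_iD_ig\,\nabla\chi_i$. Applying (R2) to $g-\omega\cdot\chi$ for all rational $\omega$ gives, at almost every $y\in A$,
\begin{equation}\label{eq:chart}
g(y')=g(y)+Dg(y)\cdot(\chi(y')-\chi(y))+o(d(y,y')).
\end{equation}
This characterizes $Dg(y)$ and shows that it is jointly measurable in $(g,y)$. Thus $\log_yx:=-\nabla c_x(y)$ is defined for $\mu\otimes\m$-almost every $(x,y)$, whatever $\mu$ is.

We call a function or a map \emph{almost Lipschitz} if it is Lipschitz off sets of arbitrarily small measure. By locality, an almost Lipschitz function has a gradient almost everywhere.

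\begin{definition}[Admissible potentials]
Let $\cS_\Lambda$ be the set of $\Lambda$-Lipschitz functions $f$ with $\Delta f\le\Lambda$. For $t>0$ put
\[
Q_tf(x)=\min_y\Big(f(y)+\frac{d^2(x,y)}{2t}\Big),\qquad
\Gamma_t[f](x,y)=f(y)+\frac{d^2(x,y)}{2t}-Q_tf(x),
\]
and let $T_t[f](x)$ be the minimizer. We set $Q_0f=f$ and $T_0[f]={\rm id}$.
\end{definition}

The set $\cS_\Lambda$ is convex and closed under uniform limits. Constants $C,c>0$ depend only on $K$, $N$, the diameter and $\Lambda$, unless other parameters appear as subscripts.

Since $X$ is geodesic, $Q_{t+\tau}=Q_\tau Q_t$ and
\begin{equation}\label{eq:chain}
\Gamma_{t+\tau}[f](z,y)\le\Gamma_\tau[Q_tf](z,x)+\Gamma_t[f](x,y).
\end{equation}
Equality holds when $x$ lies at the fraction $t/(t+\tau)$ of a geodesic from $y$ to $z$. In particular $\gamma_t(z):=T_{1-t}[Q_tf](z)$ is, for almost every $z$, the point at time $t$ on a geodesic from $T_1[f](z)$ to $z$.

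We shall see in Proposition~\ref{prop:short} that for $f\in\cS_\Lambda$ the map $T_t=T_t[f]$ is almost Lipschitz and $(T_t)_\#\m\ll\m$. On a set where $T_t$ is $L$-Lipschitz, (R2) at density points gives $|\nabla(h\circ T_t)|\le L|\nabla h|\circ T_t$ almost everywhere. Hence there are linear maps $J_t(x)$ such that, for each Lipschitz $h$,
\[
\nabla(h\circ T_t)(x)=J_t(x)\nabla h(T_tx)\qquad\text{for almost every }x .
\]

\begin{theorem}[Second variation]\label{thm:second}
Let $f\in\cS_\Lambda$ and $T=T_1[f]$. The limit
\begin{equation}\label{eq:R}
R(z)=\lim_{n\to\infty}\frac1n\sum_{j=0}^{n-1}\big(J_{j/n}^*J_{j/n}\big)(\gamma_{j/n}(z))
\end{equation}
exists in $\m$-measure. It is a symmetric operator on $T_{T(z)}X$, and $R(z)\ge c\,{\rm Id}$. For every $h\in\cT$, as $s\to0$,
\[
Q_1(f+sh)(z)=Q_1f(z)+s\,h(Tz)-\frac{s^2}2\big\langle R(z)\nabla h(Tz),\nabla h(Tz)\big\rangle+o_P(s^2).
\]
\end{theorem}

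Given $\mu\in P(X)$ and $\epsilon>0$, take
\begin{equation}\label{eq:f}
f=\frac1\epsilon\int_Xc_x\,d\mu(x).
\end{equation}
By (R4), $f\in\cS_\Lambda$ with $\Lambda$ independent of $\mu$. The functional \eqref{eq:KP} is the minimum of $2\epsilon\int(f(y)+c_z(y))$ over couplings of $\m$ and $\nu$. So $\mu_\epsilon=T_\#\m$, and $T(z)$ is the barycenter of $\mu+\epsilon\delta_z$.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Let $\mu\in P(X)$ and $\epsilon>0$, and let $R$ be the operator associated with \eqref{eq:f}. Let $z\sim\m$ and $x_1,x_2,\ldots\sim\mu$ be independent. Let $y$ and $y_k$ be the almost surely unique barycenters of $\mu+\epsilon\delta_z$ and $\hat\mu_k+\epsilon\delta_z$, and put
\[
V_k=\frac{R(z)}{\epsilon\sqrt k}\sum_{i=1}^k\Big(\log_yx_i-\int_X\log_yx\,d\mu(x)\Big).
\]
Then, for every Lipschitz function $\psi$,
\begin{equation}\label{eq:clt}
\sqrt k\,\big(\psi(y_k)-\psi(y)\big)=\langle\nabla\psi(y),V_k\rangle+o_P(1),\qquad
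\sqrt k\,d(y_k,y)=|V_k|+o_P(1).
\end{equation}
For almost every $z$, the conditional law of $V_k$ converges to the centered Gaussian on $T_yX$ with covariance $\epsilon^{-2}R\Sigma R$, where $\Sigma$ is the covariance of $\log_yx$ under $\mu$. Moreover
\begin{equation}\label{eq:rate}
\E\,W_1^2\big((\hat\mu_k)_\epsilon,\mu_\epsilon\big)\le C/k,
\end{equation}
with $C$ depending only on $K$, $N$, the diameter and $\epsilon$.
\end{theorem}

\section{Short time estimates}\label{S:short}

Fix $f\in\cS_\Lambda$ and $\sigma\in(0,1]$. For $0\le r\le t\le2$ put
\[
g=e^{-f/\sigma},\qquad U_t=\sH_{\sigma t/2}\,g,\qquad u_t=-\sigma\log U_t,\qquad
\Pi_{r,t}\xi=\frac{\sH_{\sigma(t-r)/2}(U_r\xi)}{U_t}.
\]
The $\Pi_{r,t}$ are Markov operators. Let $\pi_{t,x}$ be the probability measure with $\Pi_{0,t}\xi(x)=\int\xi\,d\pi_{t,x}$. For Lipschitz $h$ define
\[
h_t=\Pi_{0,t}h,\qquad v_t[h](x)=\sigma^{-1}{\rm Var}_{\pi_{t,x}}(h),\qquad v_t^*=\sup_{\Lip h\le1}v_t[h].
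\]
The function $U_t$ lies between positive constants, and (R3) justifies the chain and Leibniz rules at positive times. They show that $\Pi_{r,t}\xi$ is annihilated by $\partial_t-\frac\sigma2\Delta+\langle\nabla u_t,\nabla\,\cdot\,\rangle$, and that this operator sends $h_t^2$ to $-\sigma|\nabla h_t|^2$. Integration by parts and Duhamel's formula give
\begin{equation}\label{eq:ident}
\frac d{dt}\int\Pi_{r,t}\xi=\int(\Pi_{r,t}\xi)\,\Delta u_t,\qquad
v_t[h]=\int_0^t\Pi_{r,t}|\nabla h_r|^2\,dr.
\end{equation}

In Euclidean space with $f=0$ and $h$ a coordinate, $v_t[h]=t$ and $|\nabla h_t|=1$. The next lemma says that these values are upper bounds in general, up to a small error in $L^1$.

\begin{lemma}[Variance bound]\label{lem:var}
Let $0<t\le\tau\le2$ and $\sigma\le\min(1,\sqrt\tau)$. Then $\Delta u_t\le C$. There are functions $\Theta\ge1$ and $G_t\ge1$, with integrals at most $1+C\sqrt\tau$, such that
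\[
v^*_\tau\le\tau\Theta,\qquad|\nabla h_t|\le G_t\quad\text{for every $1$-Lipschitz }h .
\]
\end{lemma}

\begin{proof}
Put $a=\sqrt\tau$ and let $\Lip h\le1$.

\paragraph*{Step 1:}
We first prove a pointwise inequality. Let $\varphi$ be the centered Gaussian density on $\R$ with variance $\sigma a$. For $\alpha\in\R$ set $g^\alpha=g\,\varphi(\alpha-h)$. A direct computation gives
\[
\int_\R\frac{|\nabla g^\alpha|^2}{g^\alpha}\,d\alpha=g\Big(\frac{|\nabla f|^2}{\sigma^2}+\frac{|\nabla h|^2}{\sigma a}\Big).
\]
Write $\sH_{\sigma t/2}g^\alpha=U_t\rho^\alpha$. By (R3) and Cauchy--Schwarz,
\[
\frac{|\nabla(U_t\rho^\alpha)|^2}{U_t\rho^\alpha}\le e^{\kappa\sigma t}\,\sH_{\sigma t/2}\frac{|\nabla g^\alpha|^2}{g^\alpha}.
\]
At each point, $\alpha\mapsto\rho^\alpha$ is a probability density with mean $h_t$ and variance $\sigma(a+v_t[h])$. Hence $\int\nabla\rho^\alpha d\alpha=0$ and $\nabla h_t=\int(\alpha-h_t)\nabla\rho^\alpha d\alpha$, so that
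\[
|\nabla h_t|^2\le\sigma(a+v_t[h])\int_\R\frac{|\nabla\rho^\alpha|^2}{\rho^\alpha}\,d\alpha .
\]
Integrating the previous inequality in $\alpha$ and multiplying by $\sigma/U_t$, we get
\[
\sigma\frac{|\nabla U_t|^2}{U_t^2}+\frac{|\nabla h_t|^2}{a+v_t[h]}\le e^{\kappa\sigma t}\Big(\frac{\Pi_{0,t}|\nabla f|^2}\sigma+\frac{\Pi_{0,t}|\nabla h|^2}a\Big).
\]
On the other hand $\Delta g\ge g(|\nabla f|^2/\sigma^2-\Lambda/\sigma)$ weakly, and therefore
\[
\sigma\frac{\Delta U_t}{U_t}\ge\frac{\Pi_{0,t}|\nabla f|^2}\sigma-\Lambda .
\]
Subtract, and use $e^{\kappa\sigma t}-1\le\sigma(e^{2\kappa}-1)$ and $\sigma\le a$. With $\Lambda_1=\Lambda+(e^{2\kappa}-1)(\Lambda^2+1)$, the result is
\[
\Delta u_t+\frac{|\nabla h_t|^2}{a+v_t[h]}\le\Lambda_1+\frac1a .
\]
For $h=0$ the term $1/a$ does not arise. So $q_t:=\Lambda_1-\Delta u_t$ is nonnegative, $\int q_t=\Lambda_1$, and
\begin{equation}\label{eq:key}
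|\nabla h_t|^2\le\zeta_t:=(a+v_t^*)(q_t+1/a).
\end{equation}
By \eqref{eq:ident} we also have
\begin{equation}\label{eq:comp}
\int\Pi_{r,t}\xi\le e^{\Lambda_1(t-r)}\int\xi\qquad\text{for }\xi\ge0 .
\end{equation}

\paragraph*{Step 2:}
Define $W_t=a+\int_0^t\Pi_{r,t}\zeta_r\,dr$. It is integrable by \eqref{eq:comp}, since $v^*_r$ is bounded for fixed $\sigma$. By \eqref{eq:ident} and \eqref{eq:key}, $a+v_t^*\le W_t$. Since $\zeta_r\ge1$, also $W_t\ge a+t$. The first identity in \eqref{eq:ident} and Fubini's theorem, which applies because $\Delta u_r$ is bounded above, give
\[
\int W_t=a+\int_0^t\!\!\int\big[\zeta_r+(W_r-a)\Delta u_r\big]\,dr\le a+\Big(\Lambda_1+\frac1a\Big)\int_0^t\!\!\int W_r\,dr .
\]
Here we used $\int\Delta u_r=0$, $\zeta_r\le W_r(q_r+1/a)$ and $q_r+\Delta u_r=\Lambda_1$. Thus $\int W_t\le a\,e^{\Lambda_1\tau+\sqrt\tau}$. Now take
\[
\Theta=\frac{W_\tau-a}\tau,\qquad G_t=\frac12\Big(\frac{W_t}a+1+aq_t\Big).
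\]
Both are at least $1$ and have integral at most $1+C\sqrt\tau$. Finally $\zeta_t\le(W_t/a)(1+aq_t)\le G_t^2$.
\end{proof}

We now let $\sigma\to0$. For $s>0$ define the second order quotient
\begin{align}\label{eq:E}
\cE^s_\tau[f;w](x)&=\frac2{s^2}\Big(Q_\tau f(x)+s\,w(Tx)-Q_\tau(f+sw)(x)\Big)\notag\\
&=\frac2{s^2}\max_y\Big(s\big(w(Tx)-w(y)\big)-\Gamma_\tau[f](x,y)\Big),
\end{align}
where $T=T_\tau[f]$. Note that $\cE^s_\tau[f;\lambda w]=\lambda^2\cE_\tau^{\lambda s}[f;w]$ for $\lambda>0$.

\begin{proposition}[One step]\label{prop:short}
Let $f\in\cS_\Lambda$, $0<\tau\le2$ and $T=T_\tau[f]$.
\begin{enumerate}[(a)]
\item We have $Q_\tau f\in\cS_C$ and $T_\#\m\le e^{C\tau}\m$. The map $T$ is injective off a null set, and almost Lipschitz.
\item If $f'\in\cS_\Lambda$ and $T'=T_\tau[f']$, then
\[
\Big(\int d(T,T')\Big)^2\le C\int\big[(f'-f)\circ T-(f'-f)\circ T'\big].
\]
The integrand on the right equals $\Gamma_\tau[f](x,T'x)+\Gamma_\tau[f'](x,Tx)$. In particular $\int d(T,T')\le C\Lip(f'-f)$.
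\item Let $\Lip w\le1$ and $\Delta w\le M$ with $M\ge1$, and let $0<s\le1/M$. Then
\begin{gather*}
\int\Big(\frac{\cE^s_\tau[f;w]}\tau-1\Big)_++\int\Big(\frac{d(T,T_\tau[f+sw])}{s\tau}-1\Big)_+\le C\sqrt\tau,\\
\int\Big(1-\frac{\cE^s_\tau[f;w]}\tau\Big)_+\le C\int(1-|\nabla w|^2)+CM\sqrt\tau .
\end{gather*}
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $t>0$. By (R3) and Laplace's method, as $\sigma\to0$ we have $u_t\to Q_tf$ uniformly, and $\pi_{t,x}\{\Gamma_t[f](x,\cdot)>\eta\}\to0$ uniformly in $x$ for each $\eta>0$. So $\pi_{t,x}\to\delta_{T_t[f](x)}$ for almost every $x$. Since $\Gamma_t[f]\ge d^2/2t-\Lambda d$, also
\begin{equation}\label{eq:close}
\limsup_{\sigma\to0}\|h_t-h\|_\infty\le2\Lambda t\Lip h .
\end{equation}

(a) The bounds $\Delta u_\tau\le C$, $|\nabla u_\tau|\le e^{\kappa}\Lambda$ and \eqref{eq:comp} pass to the limit and give the first two claims. If $y=Tx$, then $x$ minimizes $-Q_\tau f+c_y/\tau$. This determines $x$ for almost every $y$, by (R4). Since $T_\#\m\ll\m$, injectivity follows.

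Let $\vartheta$ be a weak limit point of the measures $G_\tau\m$. For every $1$-Lipschitz $h$, the Poincar\'e inequality for $h_\tau$ passes to the limit. It bounds the mean oscillation of $h\circ T$ on $B(x,r)$ by $Cr\,\vartheta(B(x,3r))/\m(B(x,r))$. The usual telescoping argument \cite{HK} then gives, at Lebesgue points,
\[
|h(Tx)-h(Tx')|\le C\,d(x,x')\big(\mathcal M\vartheta(x)+\mathcal M\vartheta(x')\big).
\]
The maximal function $\mathcal M\vartheta$ is finite almost everywhere. Taking $h=d_p$ for $p$ in a countable dense set shows that $T$ is almost Lipschitz.

(b) Put $h=f'-f$, and let a superscript $\theta\in[0,1]$ refer to the potential $f+\theta h\in\cS_\Lambda$. Differentiating in $\theta$,
\begin{equation}\label{eq:cov}
\partial_\theta u^\theta_\tau(x)=\int h\,d\pi^\theta_{\tau,x},\qquad
\partial_\theta\int\psi\,d\pi^\theta_{\tau,x}=-\frac1\sigma{\rm Cov}_{\pi^\theta_{\tau,x}}(\psi,h).
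\end{equation}
Hence
\begin{equation}\label{eq:W1}
W_1(\pi^0_{\tau,x},\pi^1_{\tau,x})\le\int_0^1\sqrt{v_\tau^{*,\theta}\,v^\theta_\tau[h]}\,d\theta,\qquad
\int_0^1v_\tau^\theta[h]\,d\theta=\int h\,d(\pi^0_{\tau,x}-\pi^1_{\tau,x}).
\end{equation}
Integrate in $x$, apply Cauchy--Schwarz and $\int v_\tau^{*,\theta}\le C$, and let $\sigma\to0$. This proves the inequality. The formula for the integrand follows from the definitions.

(c) Take $h=sw$ above; the potentials $f+\theta sw$ lie in $\cS_{\Lambda+1}$. By \eqref{eq:cov}, \eqref{eq:W1} and Taylor's formula, almost everywhere,
\begin{gather*}
\cE^s_\tau[f;w]=\lim_{\sigma\to0}\int_0^12(1-\theta)\,v^\theta_\tau[w]\,d\theta,\\
d(T,T_\tau[f+sw])\le s\liminf_{\sigma\to0}\int_0^1v_\tau^{*,\theta}\,d\theta .
\end{gather*}
Lemma~\ref{lem:var} gives $\int(v_\tau^{*,\theta}/\tau-1)_+\le C\sqrt\tau$. The first estimate follows by Jensen's inequality and Fatou's lemma.

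For the second, fix $\theta$ and drop it from the notation. Test $\Delta w\le M$ against the nonnegative function $w_t-w+\|w_t-w\|_\infty$. This gives
\[
\int|\nabla w_t|\ge\int\langle\nabla w_t,\nabla w\rangle\ge\int|\nabla w|^2-2M\|w_t-w\|_\infty .
\]
Since $(1-|\nabla w_t|)_+\le G_t-|\nabla w_t|$, we obtain from \eqref{eq:close}, for $0<t\le\tau$,
\[
\limsup_{\sigma\to0}\int(1-|\nabla w_t|)_+\le\int(1-|\nabla w|^2)+CM\sqrt\tau .
\]
By \eqref{eq:ident} and \eqref{eq:comp},
\[
\int\Big(1-\frac{v_\tau[w]}\tau\Big)_+\le\frac C\tau\int_0^\tau\!\!\int(1-|\nabla w_t|)_+\,dt .
\]
All integrands here are bounded by $1$, so we may pass to the limit under the integrals in $t$ and $\theta$.
\end{proof}

By (a), (R4) and \eqref{eq:chain}, we have $T_{t+\tau}[f]=T_t[f]\circ T_\tau[Q_tf]$ almost everywhere when $t+\tau\le2$. We use this without further comment.

\section{The second variation}\label{S:second}

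We need three lemmas before composing short steps. Call a family of random points \emph{tame} if their laws are bounded by one fixed multiple of $\m$.

If $F$ is almost Lipschitz and $\eta>0$, then (R2) and Egorov's theorem provide a radius $r>0$ and a set $A$ with $\m(A)>1-\eta$ such that
\begin{equation}\label{eq:egorov}
|F(x)-F(x')|\le\big(|\nabla F|(x)+\eta\big)d(x,x')\qquad\text{for }x,x'\in A,\ d(x,x')\le r .
\end{equation}

\begin{lemma}[Tame points]\label{lem:tame}
Let $y_s$, $y'_s$ and $y$ be tame, with $y_s\to y$ in probability as $s\to0$. Then $G(y_s)\to G(y)$ in probability for every real Borel function $G$. If $d(y_s,y_s')=O_P(s)$ and $F$ is almost Lipschitz, then
\[
|F(y_s)-F(y_s')|\le|\nabla F|(y)\,d(y_s,y_s')+o_P(s).
\]
\end{lemma}

\begin{proof}
Tame points avoid a set of small measure with high probability. So the first claim follows from Lusin's theorem. The second follows from \eqref{eq:egorov} and the first claim with $G=|\nabla F|$.
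\end{proof}

Fix a dense sequence $(p_i)$ in $X$.

\begin{lemma}[Test directions]\label{lem:dir}
\leavevmode
\begin{enumerate}[(a)]
\item Let $F$ be almost Lipschitz and $\ell,\eta>0$. There is an $\ell$-Lipschitz $w\in\cT$ such that $\min_\pm|\nabla F\pm\nabla w|<\eta$ on $\{|\nabla F|<\ell\}$, except on a set of measure at most $\eta$.
\item For almost every $x$, the vectors $\nabla d_{p_i}(x)$ are dense in the unit sphere of $T_xX$.
\item For each $\eta>0$ there are a finite set $\cW$ of $1$-Lipschitz functions with Laplacian bounded above, and a set $X_\eta$ with $\m(X_\eta)\ge1-\eta$, such that
\[
\sum_{w\in\cW}\int(1-|\nabla w|^2)\le\eta^2
\]
and every unit vector at a point of $X_\eta$ is within $\eta$ of $\nabla w$ for some $w\in\cW$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:egorov} there are $\ell'<\ell$, $r>0$ and a subset $A$ of $\{|\nabla F|<\ell\}$, omitting measure less than $\eta/2$, on which $|F(x)-F(x')|\le\ell'd(x,x')$ whenever $d(x,x')\le r$. The function ${\rm dist}(F,\ell'r\mathbb Z)$ has oscillation at most $\ell'r$, so it is $\ell'$-Lipschitz on $A$. Its gradient is $\pm\nabla F$ almost everywhere. Extend it from $A$ to an $\ell'$-Lipschitz function on $X$, and apply $\sH_t$ with $t$ small.

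(b) Let $F\in\cT_0$ and $S=\sup_i\langle\nabla d_{p_i},\nabla F\rangle$. A $1$-Lipschitz function $w$ is the limit of $\min_{i\le n}(w(p_i)+d_{p_i})$, uniformly and weakly in $W^{1,2}$. By locality it follows that $\langle\nabla w,\nabla F\rangle\le S$ almost everywhere. Apply this to $\pm w/\ell$ with $w$ from (a), and let $\eta\to0$. We get $S\ge|\nabla F|^2/\ell$ on $\{|\nabla F|<\ell\}$ for every rational $\ell$, and so $S\ge|\nabla F|$. The vectors $\nabla F(x)$ are dense in $T_xX$, and $|\nabla d_{p_i}|=1$ almost everywhere. The claim follows.

(c) By (b) and the compactness of the unit spheres, finitely many $\nabla d_{p_i}$ form an $\eta/2$-net off a set of measure $\eta/2$. Replace each of these $d_{p_i}$ by $w=(\rho^2+d_{p_i}^2)^{1/2}$. This function is $1$-Lipschitz, $\Delta w\le C/\rho$ by (R4), and $\nabla w\to\nabla d_{p_i}$ almost everywhere as $\rho\to0$. Take $\rho$ small.
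\end{proof}

In the rest of this section $f\in\cS_\Lambda$, and $h\in\cT$ is $1$-Lipschitz. We write
\[
\phi_t=Q_tf,\qquad T_t=T_t[f],\qquad F_t=h\circ T_t .
\]
The parameter $s>0$ is small enough that $f+sh\in\cS_{\Lambda+1}$. The next lemma bounds $\nabla F_t$ along most geodesics, uniformly in time. Its use of the mean of an excess function follows Colding and Naber \cite{CN}.

\begin{lemma}[Maximal inequality]\label{lem:max}
For $0\le t<t'\le2$ and almost every $z$,
\begin{equation}\label{eq:lower}
\liminf_{s\to0}\cE^s_{t'}[f;h](z)\ge c\,(t'-t)\,|\nabla F_t|^2\big(T_{t'-t}[\phi_t](z)\big).
\end{equation}
Moreover, for every finite set $I\subset[0,1]$ and every $L\ge1$,
\begin{equation}\label{eq:max}
\m\Big\{z:\max_{t\in I}|\nabla F_t|(\gamma_t(z))\ge L\Big\}\le C/L .
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=t'-t$, $y=T_\delta[\phi_t](z)$ and $e=\Gamma_\delta[\phi_t](z,\cdot)$. By \eqref{eq:chain} and \eqref{eq:E}, for almost every $x$,
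\begin{equation}\label{eq:compete}
\tfrac12s^2\,\cE^s_{t'}[f;h](z)\ge s\big(F_t(y)-F_t(x)\big)-e(x).
\end{equation}
We have $e\ge0$, $e(y)=0$ and $\Delta e\le C/\delta$. Hence $\sH_{r^2}e(y)\le Cr^2/\delta$. By the Gaussian lower bound, the mean of $e$ on $B(y,2r)$ is at most $Cr^2/\delta$.

Suppose that $\lambda=|\nabla F_t|(y)>0$. The law of $y$ is absolutely continuous. So we may assume that $y$ is a density point of a set on which $F_t$ agrees with a Lipschitz function $F$. By Lemma~\ref{lem:dir}(b) and (R2), we may also assume that
\[
\lip(F-\lambda'd_p)(y)<\lambda'/10
\]
for some rational $\lambda'>\lambda$ and some $p\in\{p_i\}$ other than $y$. Let $y_r$ be the point at distance $r$ from $y$ on a geodesic to $p$. On $B(y_r,r/2)$ we have $d_p\le d_p(y)-r/2$. Therefore $F\le F(y)-\lambda r/3$ on this ball when $r$ is small.

By doubling and the density property, a fixed proportion of the points $x\in B(y,2r)$ satisfy both $F_t(x)\le F_t(y)-\lambda r/3$ and \eqref{eq:compete}. One of them has $e(x)\le C_0r^2/\delta$. The choice $r=\lambda s\delta/(6C_0)$ gives \eqref{eq:lower}.

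For \eqref{eq:max} take $t'=1+1/L$ and $S=T_{1/L}[\phi_1]$. Then $T_{t'-t}[\phi_t]=\gamma_t\circ S$ for $t\le1$. By Proposition~\ref{prop:short}(c) and Fatou's lemma, the left side of \eqref{eq:lower} has integral at most $C$. Let $G$ be the complement of the set in \eqref{eq:max}. Markov's inequality gives $\m(S^{-1}G)\ge1-C/L$. Since $S_\#\m\le e^{C/L}\m$, we get $\m(G)\ge e^{-C/L}(1-C/L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
By homogeneity, and by replacing $h$ with $-h$, it suffices to treat $\Lip h\le1$ and $s\downarrow0$. Fix $n\ge1$ and put $\tau=1/n$. We abbreviate $\phi_{j\tau}$, $F_{j\tau}$ and $\gamma_{j\tau}(z)$ to $\phi_j$, $F_j$ and $\gamma_j$, and we set
\[
S_j=T_\tau[\phi_j],\qquad a_j=|\nabla F_j|(\gamma_j),\qquad E_n=\tau\sum_{j=0}^{n-1}a_j^2,\qquad\cE^s=\cE^s_1[f;h].
\]
Let $\|\xi\|_0=\int\min(1,|\xi|)$. The main task is to prove that
\begin{equation}\label{eq:goal}
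\lim_{n\to\infty}\limsup_{s\to0}\|\cE^s-E_n\|_0=0 .
\end{equation}
Fix integers $L\ge1$ and $1/\eta\ge1$. By \eqref{eq:max}, the set $G=\{\max_ja_j<L\}$ has measure at least $1-C/L$, whatever $n$ is.

\paragraph*{Step 1: telescoping.}
Consider a tame chain of points $y_n=z,y_{n-1},\dots,y_0$, depending on $z$ and $s$. For a function $w$ put
\[
I_j[w]=\frac2{s^2}\Big(s\big(w(S_jy_{j+1})-w(y_j)\big)-\Gamma_\tau[\phi_j](y_{j+1},y_j)\Big).
\]
Since $F_{j+1}=F_j\circ S_j$ almost everywhere, the differences $F_j(S_jy_{j+1})-F_j(y_j)$ sum to $h(Tz)-h(y_0)$. So \eqref{eq:chain} and \eqref{eq:E} give
\begin{equation}\label{eq:tele}
\cE^s\ge\sum_{j=0}^{n-1}I_j[F_j].
\end{equation}
Equality holds if $y_0=T_1[f+sh](z)$ and the $y_j$ are equally spaced on a geodesic. Likewise
\begin{equation}\label{eq:step}
I_j[w]\le\cE^s_\tau[\phi_j;w](y_{j+1}),
\end{equation}
with equality if $y_j=T_\tau[\phi_j+sw](y_{j+1})$.

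Suppose in addition that $y_j\to\gamma_j$ in probability, and that $\delta_j:=d(y_j,S_jy_{j+1})/s$ is $O_P(1)$. Then Lemma~\ref{lem:tame} gives, for Lipschitz $w$,
\begin{equation}\label{eq:swap}
\big|I_j[F_j]-I_j[w]\big|\le2\delta_j\,|\nabla F_j-\nabla w|(\gamma_j)+o_P(1).
\end{equation}
This remains true if $w$ is chosen from a finite list in a way that depends on $z$.

\paragraph*{Step 2: the upper bound.}
Let $\phi^s_j=Q_{j\tau}(f+sh)$, and take the optimal chain $y_j=T_{1-j\tau}[\phi^s_j](z)$. Equality holds in \eqref{eq:tele}, and the law of each $y_j$ is at most $C\m$. Since $\phi_j^s\to\phi_j$ uniformly and the limiting minimizer is unique, $y_j\to\gamma_j$ in probability.

To bound $\delta_j$, let $S_j^s=T_\tau[\phi_j^s]$ and $t=(j+1)\tau$. The equality case of \eqref{eq:chain}, applied to $f$ and to $f+sh$, shows that
\[
\Gamma_\tau[\phi_j](x,S^s_jx)+\Gamma_\tau[\phi^s_j](x,S_jx)\le s\Big(h(T_tx)-h\big(T_t[f+sh](x)\big)\Big).
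\]
By Proposition~\ref{prop:short}(b), the right side has integral at most $Cs^2$. The same proposition then gives $\int d(S_j,S^s_j)\le Cs$. As $y_j=S_j^sy_{j+1}$, we obtain $\int\delta_j\le C$.

Let $\eta'>0$. For each $j$ and each $\ell\in\{\eta,2\eta,\dots,L\}$, let $w_{j,\ell}$ be given by Lemma~\ref{lem:dir}(a) for $F_j$, with Lipschitz constant $\ell$ and accuracy $\eta'$. For $z\in G$, choose the level $\ell_j$ with $a_j<\ell_j\le a_j+\eta$. Off a set of measure $CnL\eta'/\eta$, one of the two functions $w=\pm w_{j,\ell_j}$ satisfies $|\nabla F_j-\nabla w|(\gamma_j)<\eta'$, for every $j$. Then \eqref{eq:step} and \eqref{eq:swap} give
\[
I_j[F_j]\le\tau\ell_j^2+\sum_{\ell,\pm}\big(\cE^s_\tau[\phi_j;\pm w_{j,\ell}]-\tau\ell^2\big)_+(y_{j+1})+2\eta'\delta_j+o_P(1).
\]
For small $s$, each term of the sum has integral at most $CL^2\tau^{3/2}$, by Proposition~\ref{prop:short}(c). Also $\ell_j^2\le a_j^2+2L\eta$. Sum over $j$, let $s\to0$, and then let $\eta'\to0$:
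\begin{equation}\label{eq:up}
\limsup_{s\to0}\|(\cE^s-E_n)_+\|_0\le\frac CL+2L\eta+\frac{CL^3}{\eta\sqrt n}.
\end{equation}

\paragraph*{Step 3: the lower bound.}
Take $\cW$ and $X_\eta$ from Lemma~\ref{lem:dir}(c); they do not depend on $n$. If $z\in G$ and $\gamma_j\in X_\eta$, choose measurably $\lambda_j\in\{0,\eta,\dots,L\}$ and $w_j\in\cW$ with
\[
\lambda_j\le a_j<\lambda_j+\eta,\qquad|\nabla F_j-\lambda_j\nabla w_j|(\gamma_j)\le2L\eta .
\]
Otherwise put $\lambda_j=0$ and let $w_j\in\cW$ be fixed. Define the chain by
\[
y_n=z,\qquad y_j=T_\tau[\phi_j+s\lambda_jw_j](y_{j+1}).
\]

Split $X$ into finitely many Borel cells $A_\alpha$ on which all the choices are constant. On one cell, $y_j$ is a composition of at most $n$ maps, and for small $s$ each of them increases densities by at most $e^{C\tau}$. Thus
\begin{equation}\label{eq:cell}
(y_j)_\#(\m|_{A_\alpha})\le e^C\m .
\end{equation}
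So the chain is tame. By downward induction and uniqueness of the limiting minimizers, $y_j\to\gamma_j$ in probability. By Proposition~\ref{prop:short}(b), $\delta_j=O_P(1)$.

We need a bound on the law of $y_j$ which does not depend on the number of cells. After discarding a null set, $\gamma_j$ is injective, so for each $j$ the sets $\gamma_j(A_\alpha)$ are Borel and disjoint. Let $\Omega_s$ be the set of $z$ such that $y_j\in\gamma_j(A_\alpha)$ for all $j$, where $A_\alpha$ is the cell of $z$. Lemma~\ref{lem:tame}, applied to indicator functions, gives $\m(\Omega_s)\to1$. Disjointness and \eqref{eq:cell} give
\begin{equation}\label{eq:cell2}
(y_j)_\#(\m|_{\Omega_s})\le e^C\m .
\end{equation}

Now collect the one step errors in
\[
\rho^s_j=\sum_{\lambda,w}\Big[\Big(1-\frac{\cE^{\lambda s}_\tau[\phi_j;w]}\tau\Big)_++\Big(\frac{d(S_j,T_\tau[\phi_j+\lambda sw])}{\lambda s\tau}-1\Big)_+\Big],
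\]
where $\lambda\in\{\eta,\dots,L\}$ and $w\in\cW$. By Proposition~\ref{prop:short}(c) and the choice of $\cW$, for small $s$,
\[
\int\rho^s_j\le CL\eta+C_{L,\eta,\cW}\sqrt\tau .
\]
If $\lambda_j=0$ then $I_j[F_j]=0$. If $\lambda_j>0$, we use \eqref{eq:swap} and the equality case of \eqref{eq:step} for $\lambda_jw_j$. In both cases
\[
I_j[F_j]\ge\tau\lambda_j^2-4L^2\eta\tau-4L^2\tau\,\rho^s_j(y_{j+1})-o_P(1).
\]
On $G$ we have
\[
\tau\sum_j\lambda_j^2\ge E_n-2L\eta-L^2\tau\,\#\{j:\gamma_j\notin X_\eta\},
\]
and the last term has integral at most $CL^2\eta$. Sum over $j$, use \eqref{eq:tele}, and integrate the errors over $\Omega_s$ by means of \eqref{eq:cell2}:
\begin{equation}\label{eq:down}
\limsup_{s\to0}\|(E_n-\cE^s)_+\|_0\le\frac CL+CL^3\eta+\frac{C_{L,\eta,\cW}}{\sqrt n}.
\end{equation}

\paragraph*{Step 4: conclusion.}
In \eqref{eq:up} and \eqref{eq:down} let $n\to\infty$, then $\eta\to0$, then $L\to\infty$. This proves \eqref{eq:goal}. Hence $(E_n)$ is Cauchy in measure, and $\cE^s$ converges in measure to its limit.

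Let $R_n(z)$ denote the average in \eqref{eq:R}. Then $E_n=\langle R_n\nabla h(Tz),\nabla h(Tz)\rangle$. In each chart, take for $h$ the functions $\chi_i$ and $\chi_i+\chi_{i'}$. This shows that $R_n$ converges in measure to a symmetric operator $R$, and the expansion follows. Finally, \eqref{eq:lower} with $t=0$ and $t'=1$, applied to all $h\in\cT_0$, gives $R\ge c\,{\rm Id}$.
\end{proof}

\section{The central limit theorem}\label{S:clt}

We prove a slightly more general statement, which will also cover Corollary~\ref{cor:ordinary}.

\begin{proposition}[Random potentials]\label{prop:random}
Let $g_1,g_2,\dots$ be independent, identically distributed and uniformly bounded random elements of $\cS_\Lambda$. Put $f=\E g_1$ and $\bar f_k=\frac1k\sum_{i\le k}g_i$. Let $\beta_k=O_P(1)$ be real random variables, and let $z\sim\m$ be independent of all these. Define
\[
f_k=(1+\beta_k/\sqrt k)\bar f_k,\qquad y=T_1[f](z),\qquad y_k=T_1[f_k](z).
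\]
Then \eqref{eq:clt} holds with
\[
V_k=-R(z)\Big(\sqrt k\,\big(\nabla\bar f_k-\nabla f\big)(y)+\beta_k\nabla f(y)\Big).
\]
Moreover $\nabla f(y)=\E[\nabla g_1(y)\,|\,z]$, and
\begin{equation}\label{eq:rate2}
\E\Big(\int d\big(T_1[\bar f_k],T_1[f]\big)\Big)^2\le C/k .
\end{equation}
\end{proposition}

Theorem~\ref{thm:clt} is the case $g_i=c_{x_i}/\epsilon$, $\beta_k=0$. The Gaussian limit of $V_k$ is then the classical central limit theorem in $T_yX$, and \eqref{eq:rate} follows from \eqref{eq:rate2}.

\begin{proof}
Put $s=k^{-1/2}$. By changing $\beta_k$ on events of probability tending to zero, we may assume that $|s\beta_k|\le1$. Then $f_k\in\cS_{2\Lambda}$, and the points $y_k$ are tame.

\paragraph*{Step 1: the rate.}
We use the replace-one argument of learning theory \cite{SSSS}. Let $\nu$ and $\nu_k$ be the images of $\m$ under $T_1[f]$ and $T_1[\bar f_k]$. Let $\nu_k'$ be obtained from $\nu_k$ by replacing $g_1$ with an independent copy $g_1'$. Proposition~\ref{prop:short}(b) gives $W_1(\nu_k,\nu_k')\le C/k$. It also bounds the left side of \eqref{eq:rate2} by $C\,\E\int(\bar f_k-f)\,d(\nu-\nu_k)$. The integral against $\nu$ has mean zero, and by symmetry
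\[
\E\int(f-\bar f_k)\,d\nu_k=\E\int(g_1'-g_1)\,d\nu_k=\E\int g_1'\,d(\nu_k-\nu_k')\le C/k .
\]
This proves \eqref{eq:rate2}. Since $\Lip(f_k-\bar f_k)\le\Lambda s|\beta_k|$, Proposition~\ref{prop:short}(b) now gives $d(y_k,y)=O_P(s)$.

\paragraph*{Step 2: linearizing the noise.}
It suffices to work on the event that $y$ lies in a given chart $(A,\chi)$. Put $\xi(y')=(\chi(y')-\chi(y))/s$. The law of $y$ is absolutely continuous. So by Fubini's theorem, for almost every $z$, the expansion \eqref{eq:chart} holds at $y$ for $g_1$ almost surely. Fix such a $z$. The remainders
\[
r_i(y')=g_i(y')-g_i(y)-Dg_i(y)\cdot(\chi(y')-\chi(y))
\]
are Lipschitz with a constant that depends on $y$ but is not random. For fixed $L$, the supremum of $|r_1|/s$ on $B(y,Ls)$ is bounded and tends to zero almost surely. By dominated convergence, $f$ satisfies \eqref{eq:chart} at $y$ with $Df(y)=\E Dg_1(y)$.

Consider the process $\sum_{i\le k}(r_i-\E r_i)$ on $B(y,Ls)$. Its variance tends to zero uniformly on this ball. By Hoeffding's inequality, its increments are sub-Gaussian for a constant multiple of the metric $d/s$. By doubling, the ball is covered by $C(L/\eta)^C$ balls of radius $\eta\le L$ in that metric, uniformly in $k$. Dudley's entropy bound \cite[Corollary 2.2.8]{VW} gives asymptotic equicontinuity, and so the supremum of the process tends to zero in probability.

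Consequently, for each $L$ and uniformly in $y'\in B(y,Ls)$,
\begin{equation}\label{eq:noise}
\frac{(f_k-f)(y')-(f_k-f)(y)}{s^2}=\omega_k\cdot\xi(y')+o_P(1),
\end{equation}
where
\[
\omega_k=\sqrt k\,(D\bar f_k-Df)(y)+\beta_kDf(y)=O_P(1).
\]

\paragraph*{Step 3: the displacement.}
Let $\sR$ be the matrix with entries $\langle R\nabla\chi_i,\nabla\chi_{i'}\rangle$, and put $\Psi(y')=\Gamma_1[f](z,y')/s^2$. For fixed $\omega\in\R^l$, Theorem~\ref{thm:second} with $h=\omega\cdot\chi$ says that
\begin{equation}\label{eq:Phi}
\Phi_s(\omega):=\min_X(\Psi+\omega\cdot\xi)\longrightarrow-\tfrac12\,\omega\cdot\sR\omega
\end{equation}
in probability. The functions $\Phi_s$ are concave, so the convergence is locally uniform in probability. This is the convexity lemma \cite{Pollard}; it follows by passing to almost surely convergent subsequences.

Let $y^\omega$ be the minimizer in \eqref{eq:Phi}. By Proposition~\ref{prop:short}(b), $d(y^\omega,y)=O_P(s)$. The vector $\xi(y^\omega)$ is a supergradient of $\Phi_s$ at $\omega$. Hence, in probability,
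\begin{equation}\label{eq:yomega}
\xi(y^\omega)\to-\sR\omega,\qquad\Psi(y^\omega)\to\tfrac12\,\omega\cdot\sR\omega .
\end{equation}
The point $y_k$ minimizes $\Psi+(f_k-f)/s^2$. Comparing it with $y^\omega$ and using \eqref{eq:noise} and \eqref{eq:yomega}, we find
\[
\Psi(y_k)+\omega_k\cdot\xi(y_k)\le-\tfrac12\,\omega_k\cdot\sR\omega_k+\tfrac12(\omega-\omega_k)\cdot\sR(\omega-\omega_k)+o_P(1).
\]
This holds simultaneously for $\omega$ in any finite set, and $\omega_k$ is tight. Taking finer and larger nets, we may drop the middle term on the right.

On the other hand, for each fixed $e\in\R^l$, the locally uniform convergence in \eqref{eq:Phi} gives
\[
\Psi(y_k)+(\omega_k+e)\cdot\xi(y_k)\ge-\tfrac12(\omega_k+e)\cdot\sR(\omega_k+e)-o_P(1).
\]
Subtracting,
\[
e\cdot(\xi(y_k)+\sR\omega_k)\ge-\tfrac12\,e\cdot\sR e-o_P(1).
\]
Let $e$ be a small positive or negative multiple of a coordinate vector. We conclude that $\xi(y_k)=-\sR\omega_k+o_P(1)$. The expansion \eqref{eq:chart} for $\psi$, together with Step 1, now gives the first half of \eqref{eq:clt}.

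\paragraph*{Step 4: the distance.}
Apply the first half of \eqref{eq:clt} to finitely many of the $d_{p_i}$. Since $V_k$ is tight, Lemma~\ref{lem:dir}(b) gives $d(y_k,y)/s\ge|V_k|-o_P(1)$.

For the reverse inequality, let $\psi$ be a $(1+\eta)$-bi-Lipschitz map from a set $A'$ into a Euclidean space, as in (R1), and extend it to a Lipschitz map on $X$. By locality, its differential has norm at most $1+\eta$ almost everywhere on $A'$. By Lemma~\ref{lem:tame}, the probability that $y\in A'$ and $y_k\notin A'$ tends to zero. So on the event $\{y\in A'\}$,
\[
\frac{d(y_k,y)}s\le(1+\eta)\frac{|\psi(y_k)-\psi(y)|}s+o_P(1)\le(1+\eta)^2|V_k|+o_P(1).
\]
Such sets cover almost all of $X$, and $\eta$ is arbitrary.
\end{proof}

\section{Further properties and examples}\label{S:further}

We first treat ordinary barycenters, for which the added point is itself sampled.

\begin{corollary}[Ordinary sample barycenters]\label{cor:ordinary}
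Let $\mu\in P(X)$, $0<\lambda<1$ and $z\sim\m$. Given $z$, let $\tilde x_1,\tilde x_2,\dots$ be independent samples from $(1-\lambda)\mu+\lambda\delta_z$. Let $y$ be the barycenter of this measure, and let $y_k$ be a measurable choice of barycenter of $\frac1k\sum_{i\le k}\delta_{\tilde x_i}$. Then \eqref{eq:clt} holds with
\[
V_k=\frac{R(z)}{\lambda\sqrt k}\sum_{i=1}^k\log_y\tilde x_i .
\]
Here $R$ and $f$ correspond to $\epsilon=\lambda/(1-\lambda)$, and $\log_yz$ stands for $\nabla f(y)$. Given $z$, the summands are bounded, centered, independent and identically distributed.
\end{corollary}

\begin{proof}
Let $b_i\in\{0,1\}$ be independent with mean $1-\lambda$. Realize $\tilde x_i$ as $x_i$ if $b_i=1$, and as $z$ otherwise. Put $g_i=b_ic_{x_i}/\lambda$, so that $\E g_1=f$, and let $\bar b_k$ be the average of $b_1,\dots,b_k$. Except on the event $\bar b_k=1$, whose probability tends to zero, $y_k$ minimizes $\frac\lambda{1-\bar b_k}\bar f_k+c_z$. So Proposition~\ref{prop:random} applies with
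\[
\beta_k=\frac{\sqrt k\,(\bar b_k-1+\lambda)}\lambda+o_P(1).
\]
It remains to note that at $y$,
\[
\nabla g_i-\nabla f+\frac{b_i-1+\lambda}\lambda\nabla f=-\frac1\lambda\log_y\tilde x_i ,
\]
and that the left side is centered.
\end{proof}

Although $B$ is discontinuous, the regularized barycenter has a directional derivative at every measure.

\begin{corollary}[Linear response]
Fix $\epsilon>0$ and $\mu,\nu\in P(X)$. Then $W_1(\mu_\epsilon,\nu_\epsilon)\le C_\epsilon\|\mu-\nu\|_{TV}$. If $y_s$ is the barycenter of $(1-s)\mu+s\nu+\epsilon\delta_z$, then for every Lipschitz $\psi$, in $\m$-measure,
\[
\lim_{s\downarrow0}\frac{\psi(y_s)-\psi(y_0)}s=\frac1\epsilon\Big\langle\nabla\psi(y_0),\,R(z)\int_X\log_{y_0}x\,d(\nu-\mu)(x)\Big\rangle .
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:short}(b) gives the first claim, and also $d(y_s,y_0)=O_P(s)$. The potential is perturbed by $s\epsilon^{-1}\int c_x\,d(\nu-\mu)$, so \eqref{eq:noise} holds by \eqref{eq:chart}, with a vector $\omega$ that does not depend on $s$. Step 3 of the proof of Proposition~\ref{prop:random} then applies unchanged.
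\end{proof}

\begin{example}
Let $\mu=\m$ be the uniform measure on the round sphere $S^n$. Every point is a barycenter, and this is the measure at which Kim and Pass observed the instability of $B$. Here $f$ is constant, so $T_t={\rm id}$ and $R={\rm Id}$. The limiting Gaussian at $y=z$ is isotropic, with covariance $\frac1{n\epsilon^2}\big(\int d_z^2\big){\rm Id}$. In particular the constant in \eqref{eq:rate} is not the only quantity that degenerates as $\epsilon\to0$; the limit law does too.
\end{example}

\begin{example}
Let $X$ be the circle of length $2\pi$, with $\m$ uniform, and let $\mu$ be uniform on three equally spaced points $e_1,e_2,e_3$. Then $T(z)=e_i+\frac\epsilon{1+\epsilon}(z-e_i)$, where $e_i$ is the atom nearest to $z$. So $T$ jumps at the three midpoints.

Perturb the weights to $w_1,w_2,w_3$. At the midpoint of $e_i$ and $e_{i+1}$, the two competing minimum values of $f+c_z$ then differ, to first order, by
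\[
\frac{2\pi^2}{9\epsilon(1+\epsilon)}\,(w_{i+1}-w_i).
\]
For empirical weights the jumps therefore move by an amount of order $k^{-1/2}$. On a set of $z$ of that measure, $d(y_k,y)$ is of order one. Thus the remainders in \eqref{eq:clt} need not tend to zero in $L^1$.
\end{example}

We close by comparing $R$ with the classical covariance and recording the limits of our results.

\begin{remark}[The Hessian, and what is not proved]
On a closed smooth manifold, $f$ is semiconcave. For almost every $z$ it has a second order expansion at $y=T(z)$, by Alexandrov's theorem, and $z$ is not in the cut locus of $y$. Let $H$ be the Hessian of $f+c_z$ at $y$. Then \eqref{eq:yomega} gives $RHR=R$, so $R=H^{-1}$. The covariance in Corollary~\ref{cor:ordinary} is therefore the usual one \cite{BP}, and \eqref{eq:R} is its replacement under a lower Ricci bound.

Our expansions hold in probability with respect to $z$. We do not prove that they hold for almost every individual $z$, other than along subsequences. We also make no claim for non-compact spaces, or for the limit $B(\mu)$ at $\epsilon=0$.
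\end{remark}

\end{document}
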